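\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Cp}{\mathcal C}
\newcommand{\Pp}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Differential-Algebraic Systems that are $2$-Contracting\\ on a Trapping Region are Typically Morse--Smale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded solutions of a $2$-contracting ODE on a simply connected domain converge to equilibria. This fails for differential-algebraic equations (DAEs), whose constraint manifolds need not be simply connected. We define the $k$-additive compound of a matrix pencil, which yields a test for $k$-contraction of a DAE, and we determine what $2$-contraction implies. Assume that the DAE induces a $C^1$ vector field on a smooth manifold of any dimension $d\ge2$, and that it is $2$-contracting on a compact trapping region with first Betti number $b$. Then the attractor has Hausdorff dimension at most one, and only finitely many limit sets are not single equilibria. A Poincar\'e--Bendixson theorem holds for $b\le1$ and can fail for $b=2$. For every $b$, Morse--Smale systems are open and dense among such systems in the $C^r$ topology, $1\le r\le\infty$, and occur with probability one under sufficiently rich random perturbations. Typically, then, every solution in the region converges to an equilibrium or to one of at most $b$ limit cycles.
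\end{abstract}

\section{Introduction}

Compound matrices reduce questions about volumes to questions about linear systems. They underlie the theory of $k$-contracting systems, whose flows shrink $k$-dimensional volumes at an exponential rate \cite{Mu,WKM,MP}. The main dynamical result of this theory concerns $k=2$: on a simply connected domain, every bounded solution of a $2$-contracting ODE converges to an equilibrium \cite{Sm,LM95}.

Ofir and Margaliot \cite{OM} introduced the $k$-multiplicative compound of a matrix pencil and applied it to linear difference-algebraic equations. They asked for an additive compound of a pencil, and for an extension of $k$-contraction to differential-algebraic systems. We address these questions for the nonlinear differential-algebraic equation (DAE)
\begin{equation}\label{eq:dae}
B\dot x=F(x),\qquad x\in\R^n,
\end{equation}
where $B\in\R^{n\times n}$ may be singular.

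The compound is easy to define. The harder task is to find out what $2$-contraction says about the solutions. These evolve on a constraint manifold that need not be simply connected, and a $2$-contracting DAE can have limit cycles and even non-periodic recurrence (Examples~\ref{ex:cycle} and~\ref{ex:cherry}).

Suppose that \eqref{eq:dae} induces a $C^1$ vector field on a smooth manifold of dimension $d\ge2$, and that it is $2$-contracting on a compact trapping region with first Betti number $b$. We prove two theorems.

Thm.~\ref{thm:PB} holds for all such systems, with no assumption on the equilibria. The attractor has Hausdorff dimension at most one, and only finitely many limit sets are not single equilibria. If $b\le1$, there is at most one such set, and it is a periodic orbit or a homoclinic or heteroclinic cycle.

Thm.~\ref{thm:MS} shows that, for every $b$, the typical such system is Morse--Smale. Morse--Smale systems are open and dense in the $C^r$ topology for all $1\le r\le\infty$. If the equilibria are hyperbolic, then an explicit one-parameter perturbation gives a Morse--Smale system for all small parameter values outside a set of Hausdorff dimension zero. Thus Peixoto's density theorem for orientable surfaces \cite{Pe} has a counterpart for $2$-contracting flows in every dimension.

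Several lines of earlier work are related. Li and Muldowney \cite{LM00} treated invariant manifolds, obtaining convergence in the simply connected case. Area contraction is known to give an attractor of dimension less than two \cite{DO}, and to bound the number of periodic orbits in terms of the first Betti number \cite{NR,BLR}. Anikushin \cite{An} recently gave a cohomological treatment of Bendixson's criterion, and the topological step in our proof is in the same spirit. Ara\'ujo \cite{Ar} showed that, when the equilibria are hyperbolic, a transversally contracting trajectory either tends to a sink or accumulates on a saddle. Our results concern the second alternative.

The usual tool for removing recurrence is Pugh's closing lemma \cite{Pu}, which is limited to the $C^1$ topology. Gutierrez and Pires \cite{GP} proved $C^r$ closing and connecting results on surfaces under a contraction hypothesis. We share with them the idea that contraction lets the latest effect of a perturbation dominate the earlier ones. In higher dimensions, piecewise contracting return maps were used to analyze a pair of homoclinic loops \cite{TS,GGT}. Aperiodic parameters are known to be rare in certain families of Cherry flows \cite{Bo,Ve} and of piecewise contractions \cite{NPR,JL}, and our last step is a covering argument of the kind used for such families. The new ingredient is a reduction of an arbitrary $2$-contracting flow to a graph of contractions with at most two branches per node and arbitrarily small contraction ratio. As far as we know, both theorems are new even for ODEs, apart from the case $b=0$ and the count of periodic orbits.

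Section~\ref{sec:pre} collects background. Section~\ref{sec:add} defines the additive compound of a pencil, and Section~\ref{sec:red} carries out the reduction. Sections~\ref{sec:PB} and~\ref{sec:MS} prove the two theorems, and Section~\ref{sec:app} treats a synchronous generator. The Appendix deals with non-hyperbolic equilibria.

We write $|\cdot|$ for the Euclidean norm, $D$ for the derivative, and $\dim_H$ for Hausdorff dimension. Smooth means $C^\infty$.

\section{Preliminaries}\label{sec:pre}

\subsection{Compound matrices}

The $k$-multiplicative compound $A^{(k)}$ of a matrix $A$ is the matrix of its $k\times k$ minors in lexicographic order. The Cauchy--Binet formula reads $(AB)^{(k)}=A^{(k)}B^{(k)}$. For $X\in\R^{n\times k}$, the number $|X^{(k)}|$ is the volume of the parallelotope spanned by the columns of $X$. We abbreviate $v\wedge v':=[\,v\;\;v'\,]^{(2)}$. The $k$-additive compound of a square matrix is $A^{[k]}:=\frac{d}{d\varepsilon}(I+\varepsilon A)^{(k)}|_{\varepsilon=0}$; see \cite{Mu}.

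\subsection{Differential-algebraic equations}

Let $F$ be $C^1$, and let $\M\subseteq\R^n$ be a smooth embedded submanifold of dimension $d\ge2$. We call \eqref{eq:dae} \emph{tractable on $\M$} if, for every $x\in\M$, the matrix $B$ is injective on $T_x\M$ and $F(x)\in B\,T_x\M$. There is then a unique $C^1$ vector field $f$ on $\M$ with $Bf=F$, and the solutions of \eqref{eq:dae} in $\M$ form its flow $\phi_t$. This is the usual geometric description of a DAE away from impasse points \cite{Rh}. It does not restrict the index, and we assume it throughout. If $g$ is tangent to $\M$, then adding the input $Bg(x)$ to \eqref{eq:dae} leaves the algebraic equations unchanged and replaces $f$ by $f+g$. These are the perturbations that we consider.

A \emph{trapping region} is a compact $d$-dimensional smooth submanifold with boundary $\Omega\subseteq\M$ such that $f$ points strictly inward on $\partial\Omega$. Its \emph{attractor} is $\A:=\bigcap_{t\ge0}\phi_t(\Omega)$, and $b$ denotes the first Betti number of $\Omega$.

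A \emph{limit set} is a set $\omega(x)$ with $x\in\Omega$. It is \emph{nontrivial} if it is not a single point. A \emph{sink} is a hyperbolic attracting equilibrium or periodic orbit. A \emph{separatrix} is a non-constant orbit that converges to an equilibrium as $t\to-\infty$. A \emph{cycle} is either a periodic orbit, or a simple closed curve formed by finitely many equilibria and coherently oriented orbits joining them. The system is \emph{Morse--Smale} if its non-wandering set in $\Omega$ consists of finitely many hyperbolic equilibria and periodic orbits, whose stable and unstable manifolds meet transversally.

\subsection{Dimension and maps to the circle}

We use the following standard facts; see \cite{Fa} and \cite[Chs.~VI--VIII]{HW}.
\begin{enumerate}[(D1)]
\item Hausdorff dimension is stable under countable unions and is not increased by locally Lipschitz maps. Also $\dim_H(K\times[0,1])=\dim_HK+1$, and a set of dimension less than one is totally disconnected. Let $0<\kappa<1$. If, for every $m$, a set is covered by $O(2^m)$ sets of diameter $O(\kappa^m)$, then its dimension is at most $\log2/\log(1/\kappa)$.
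\item If $K$ is compact and $\dim_HK\le1$, then $K$ has topological dimension at most one. Hence every continuous map from a closed subset of $K$ to $\R/\Z$ extends to $K$.
\item For compact $K$, let $H^1(K)$ be the group of homotopy classes of continuous maps $K\to\R/\Z$. A map has class zero if and only if it has a continuous real lift. The group is torsion-free and is additive over finite disjoint unions. For a finite graph or a compact manifold with boundary, it is free abelian of rank equal to the first Betti number.
\end{enumerate}

\section{The $k$-additive compound DAE}\label{sec:add}

\begin{Definition}
Let $A,B\in\R^{n\times n}$ and $k\in\{1,\dots,n\}$. The \emph{$k$-additive compound} of the pencil $A-\lambda B$ is the pencil
\[
A_B^{[k]}-\lambda B^{(k)},\qquad\text{where}\quad A_B^{[k]}:=\frac{d}{d\varepsilon}(B+\varepsilon A)^{(k)}\Big|_{\varepsilon=0}.
\]
\end{Definition}

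This is the infinitesimal form of the multiplicative compound of \cite{OM}, applied to the Euler scheme $Bx(j+1)=(B+\varepsilon A)x(j)$. If $B$ is invertible, then $A_B^{[k]}=B^{(k)}(B^{-1}A)^{[k]}$. For $k=2$, it is twice the bialternate product of $A$ and $B$, familiar from bifurcation analysis \cite{Go}.

\begin{Definition}
Let $k\le d$. The DAE \eqref{eq:dae} is \emph{$k$-contracting} on a trapping region $\Omega$ if there are $C,\eta>0$ such that
\begin{equation}\label{eq:contr}
|(D\phi_t(x)X)^{(k)}|\le Ce^{-\eta t}|X^{(k)}|
\end{equation}
for all $x\in\Omega$, $t\ge0$, and $X\in\R^{n\times k}$ with columns in $T_x\M$.
\end{Definition}

The compound pencil gives a test for this property. Put $A(x):=DF(x)$.

\begin{Proposition}\label{prop:test}
For $x$ and $X$ as above, $y(t):=(D\phi_t(x)X)^{(k)}$ solves the $k$-additive compound DAE
\begin{equation}\label{eq:cdae}
B^{(k)}\dot y=A(\phi_t(x))_B^{[k]}\,y .
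\end{equation}
Let $P$ be a $C^1$ function on $\Omega$ with positive definite matrix values, and let $\dot P$ be its derivative along $f$. Suppose that there is $\eta>0$ such that, for all such $x$ and $X$, the vectors $y=X^{(k)}$ and $q=B^{(k)}y$ satisfy
\[
2q^TPA_B^{[k]}y+q^T\dot Pq\le-2\eta\,q^TPq .
\]
Then \eqref{eq:dae} is $k$-contracting on $\Omega$.
\end{Proposition}

\begin{proof}
Differentiating $B\phi_t(x)=Bx+\int_0^tF(\phi_s(x))\,ds$ along $\M$ shows that $X(t):=D\phi_t(x)X$ satisfies $BX(t+\varepsilon)=(B+\varepsilon A)X(t)+o(\varepsilon)$. Taking compounds gives \eqref{eq:cdae}. The inequality then makes $q^TPq$ decay at rate $2\eta$. Since $B$ is injective on the tangent spaces and $\Omega$ is compact, $q^TPq$ is uniformly comparable to $|y|^2$.
\end{proof}

The next example shows that the convergence theorem for ODEs does not carry over.

\begin{Example}\label{ex:cycle}
With $\varrho:=x_1^2+x_2^2$, consider
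\[
\dot x_1=(x_3-1)x_1-x_2,\qquad \dot x_2=x_1+(x_3-1)x_2,\qquad 0=\varrho x_3-1 .
\]
The $2$-additive compound DAE is
\[
\dot y_1=2(x_3-1)y_1+x_2y_2-x_1y_3,\qquad 0=2x_2x_3y_1+\varrho y_2,\qquad 0=-2x_1x_3y_1+\varrho y_3 .
\]
Hence $\dot y_1=-2y_1$, and Prop.~\ref{prop:test} applies with $P=I$. On the constraint manifold $\dot\varrho=2(1-\varrho)$. So $\{1/2\le\varrho\le2\}$ is a trapping region, with $b=1$, and $\{\varrho=1\}$ is a limit cycle.
\end{Example}

\section{Reduction to a graph of contractions}\label{sec:red}

In this section the DAE is $2$-contracting on a trapping region $\Omega$.

\subsection{Transition maps}

A \emph{section} is a compact piece of a smooth hypersurface in the interior of $\Omega$, transverse to the vector field. A \emph{transition map} is a map $G(x)=\phi_{\tau(x)}(x)$, with $\tau\ge0$ of class $C^1$, from part of one section into another. It need not be a first-hit map. The next result bounds its derivatives independently of the route taken by the solutions.

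\begin{Proposition}\label{prop:trans}
Suppose that $g$ is $C^1$, and that the fields $f_\mu=f+\mu g$, with $\mu$ in a compact interval, are $2$-contracting on $\Omega$ with common constants $C,\eta$. Fix finitely many sections transverse to all of them. Every $C^1$ family $G(x,\mu)$ of transition maps between these sections satisfies
\begin{equation}\label{eq:trans}
\|D_xG\|\le C_1e^{-\eta\tau},\qquad |\partial_\mu G|\le C_1\max_\Omega|f\wedge g| .
\end{equation}
Here $C_1\ge1$ depends only on $C$, $\eta$, an upper bound for $|f_\mu|$, and a lower bound for the component of $f_\mu$ normal to the sections.
\end{Proposition}

\begin{proof}
Let $\phi_t$ be the flow of $f_\mu$, and let $x(s):=\phi_s(x)$. Up to multiples of $f_\mu(G)$, the vectors $D_xG\,v$ and $\partial_\mu G$ equal $D\phi_\tau(x)v$ and $\int_0^\tau D\phi_{\tau-s}(x(s))g(x(s))\,ds$. Moreover, $f_\mu(G)=D\phi_{\tau-s}(x(s))f_\mu(x(s))$ for every $s$, and $f_\mu\wedge g=f\wedge g$. So \eqref{eq:contr} gives
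\[
|f_\mu(G)\wedge D_xG\,v|\le Ce^{-\eta\tau}|f_\mu(x)||v|,\qquad |f_\mu(G)\wedge\partial_\mu G|\le\frac C\eta\max_\Omega|f\wedge g| .
\]
If $v'$ is tangent to the target section, then $|f_\mu\wedge v'|$ is at least $|v'|$ times the normal component of $f_\mu$. This proves \eqref{eq:trans}.
\end{proof}

The following consequence of area contraction is classical; compare \cite{HO}.

\begin{Proposition}\label{prop:per}
A limit set without equilibria is a periodic sink.
\end{Proposition}

\begin{proof}
Let $\Lambda=\omega(x)$ be such a set. For $y\in\Lambda$, let $\Delta_y$ be the closed disc of radius $\varepsilon$ normal to $f(y)$, in normal coordinates. By \eqref{eq:trans}, there is $T$ such that the transition from $\Delta_y$ to $\Delta_{\phi_T(y)}$ has derivative of norm at most $1/4$ at $y$, for every $y\in\Lambda$. By uniform continuity, for small $\varepsilon$ all these transitions are defined on the whole disc and are $1/2$-Lipschitz.

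Choose $y\in\Lambda$ that is recurrent for $\phi_T$. Take $m$ large with $\phi_{mT}(y)$ close to $y$. The composition of $m$ transitions, followed by projection onto $\Delta_y$ along the flow, is a contraction of $\Delta_y$ into its interior. Its fixed point lies on a periodic sink whose basin contains $y$. The basin is open, so it contains $x$.
\end{proof}

\subsection{Boxes around equilibria}

Let $p\in\Omega$ be an equilibrium that is not a sink. By \eqref{eq:contr}, the sum of any two eigenvalues of the linearization at $p$ has real part at most $-\eta$. So there is a simple real eigenvalue $a\ge0$, and all the others have real part at most $-a-\eta$. Choose smooth coordinates $(u,z)\in\R\times\R^{d-1}$ centered at $p$ in which the linearization is $\diag(a,S)$, with $z^TSz\le-(a+\eta/2)|z|^2$.

There are locally invariant $C^1$ graphs $u=h(z)$ and $z=w(u)$, tangent at $p$ to the coordinate subspaces \cite{HPS}. These are the stable manifold and an unstable or center manifold. Put
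\[
\xi:=u-h(z),\qquad \zeta:=z-w(u),\qquad a_1:=a+\eta/8,\qquad a_2:=a+\eta/4 .
\]
For small $R$, the set $Q:=\{|u|\le R,\ |z|\le R\}$ lies in the interior of $\Omega$ and has the following properties. We then call it a \emph{box}.
\begin{enumerate}[(Q1)]
\item $|h|,|w|<R/4$ and $|Dh|,|w'|<1/4$. On the \emph{wall} $\{|z|=R\}$ we have $\frac d{dt}|z|<0$.
\item $\frac d{dt}|\zeta|\le-a_2|\zeta|$.
\item $\dot\xi=\sigma\xi$, where $\sigma$ is continuous on $Q$ and $|\sigma|\le a_1$. If $a>0$, then $\sigma\ge a/2$.
\item If $a=0$, the value $\psi(u)$ of $\dot u$ at $(u,w(u))$ satisfies $|\psi'|\le a_1$ and $|\dot u-\psi(u)|\le(a_2-a_1)|\zeta|$.
\end{enumerate}
To see this, write $f=(f_u,f_z)$. By invariance, $\dot\zeta=f_z-w'(u)f_u$ vanishes at $z=w(u)$, and its $z$-derivative is $S+o(1)$ as $R\to0$. Likewise, $\dot\xi=f_u-Dh(z)f_z$ vanishes at $u=h(z)$, and its $u$-derivative is $a+o(1)$. This gives (Q2) and (Q3). The other properties follow directly from the linearization.

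The \emph{sides} of $Q$ are $\{\xi>0\}$ and $\{\xi<0\}$. A solution cannot change sides within $Q$, and it can leave $Q$ only where $|u|=R$. A side is \emph{free} if no solution stays in it for all $t\ge0$, and \emph{blocked} otherwise. A \emph{trap} is an open forward invariant set contained in a blocked side of some box. For $\delta\le R/4$, let
\[
\Sigma_p(\delta):=\{x\in Q:\ |z|=R,\ |\xi|\le\delta\}.
\]

\begin{Proposition}\label{prop:box}
Let $Q$ be a box at $p$.
\begin{enumerate}[(i)]
\item A solution that stays in $Q$ for all $t\ge0$ converges to an equilibrium. Solutions with $\xi=0$ stay in $Q$ and converge to $p$. A solution that stays in $Q$ for all $t\le0$ has $\zeta=0$ there.
\item If $a>0$, both sides are free. A blocked side contains a trap that includes all points of that side near $p$.
\item For every $\delta>0$, there is a neighborhood $U$ of $p$ with the following property. If $x\in U$ is not in a blocked side, then its backward solution either stays in $Q$ or leaves $Q$ through $\Sigma_p(\delta)$.
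\end{enumerate}
\end{Proposition}

\begin{proof}
The last two assertions of (i) follow from (Q1)--(Q3), since the two graphs meet only at $p$. For $a>0$, so do the first assertion and (ii). The case $a=0$ is in the Appendix.

For (iii), let $x_i\to p$ be points outside the blocked sides whose backward solutions leave $Q$ at $y_i\in\partial Q$. The times they take tend to infinity. So the forward solution of any accumulation point $y$ of $(y_i)$ stays in $Q$. The point $y$ is in no blocked side, since the $y_i$ are not, and it cannot be in a free side. Hence $\xi(y)=0$ and $|u(y)|<R/4$. Thus $y_i\in\Sigma_p(\delta)$ for large $i$.
\end{proof}

Let $e$ be a free side. On its part of the curve $\{\zeta=0\}$, the flow moves away from $p$. So the endpoint $c_e:=(\pm R,w(\pm R))$ lies on a separatrix $\gamma_e$. Let $\Pi_e$ be a small closed disc around $c_e$ in the face $\{u=\pm R\}$, on which the flow strictly exits $Q$.

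For $y\in e\cap\Sigma_p(R/4)$, let $\tau(y)$ be the first time at which $|u|=R$, and put $L(y):=\phi_{\tau(y)}(y)$. At that time $|\xi|\ge3R/4$. So (Q2) and (Q3) give
\begin{equation}\label{eq:pass}
\tau(y)\ge\frac1{a_1}\log\frac{3R}{4|\xi(y)|},\qquad |L(y)-c_e|\le2R\Big(\frac{4|\xi(y)|}{3R}\Big)^{a_2/a_1}.
\end{equation}
For small $|\xi(y)|$, the map $L$ is therefore a transition map into $\Pi_e$. Note that $a_2/a_1>1$.

Call a point \emph{captured} if its solution enters a trap or converges to a sink. The set $\Cp$ of captured points is open in $\Omega$, and a solution lies in $\Cp$ either at all times or never. The limit set of a captured point is an equilibrium or a periodic sink. If all equilibria are hyperbolic, then there are no traps, and $\Cp$ is the union of the basins of the sinks.

Let $\Pp$ be the set of equilibria outside $\Cp$. It is compact. By Prop.~\ref{prop:box}, all other equilibria near a point of $\Pp$ lie in traps, so $\Pp$ is finite. Fix disjoint boxes $Q_p$, $p\in\Pp$, and put $\Sigma(\delta):=\bigcup_p\Sigma_p(\delta)$. Props.~\ref{prop:per} and~\ref{prop:box} give the following fact.
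\begin{itemize}
\item[$(*)$] If $x\notin\Cp$, then $\omega(x)$ misses $\Cp$ and contains a point of $\Pp$. If $p$ is such a point and the solution is outside $Q_p$ at some time, then it later meets $\Sigma_p(\delta)$, for every $\delta>0$.
\end{itemize}

\subsection{The graph of contractions}

Let $\E$ be the finite set of free sides of the chosen boxes. Call $e\in\E$ \emph{active} if $c_e\notin\Cp$. Within the boxes we measure distances in the coordinates $(u,z)$, so that $\xi$ is $2$-Lipschitz. Let $C_1$ be a constant for which \eqref{eq:trans} holds in these coordinates, with the walls and the discs $\Pi_e$ as sections.

The next result is the key step. Solutions that enter a box within $\delta$ of the stable manifold leave it in a bundle of width $o(\delta)$. By \eqref{eq:trans}, this width grows by at most the factor $C_1$. So the bundle cannot split until it again comes within about $\delta$ of a stable manifold.

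\begin{Proposition}\label{prop:red}
There is $\delta_1>0$ such that the following holds for every $\kappa\in(0,1/2]$ and all sufficiently small $\delta>0$. Let $D_e\subset\Pi_e$ be the closed disc of radius $\rho:=\delta/(8C_1)$ around $c_e$.
\begin{enumerate}[(i)]
\item For $e\in\E$, the map $L$ sends $e\cap\Sigma(\delta)$ to within $\rho/2$ of $c_e$. Solutions from all other points of $\Sigma(\delta)$ stay in the interior of their box for all $t>0$.
\item If $e$ is not active, then $D_e\subset\Cp$.
\item If $e$ is active, there are $p(e)\in\Pp$ and a transition map $H_e:D_e\to\Sigma_{p(e)}(3\delta/4)$. Every point where the arc from $x\in D_e$ to $H_e(x)$ meets $\Sigma(\delta_1)$ is within $\delta/8$ of $\gamma_e$. Only the endpoint of this arc can lie in $\Sigma(\delta/4)$.
\item If $e$ is active and $e'$ is a free side of $Q_{p(e)}$, then
\[
T_{ee'}(x):=\begin{cases}L(H_e(x)),&H_e(x)\in e',\\ c_{e'},&\text{otherwise},\end{cases}
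\]
is a $\kappa$-Lipschitz map from $D_e$ to $D_{e'}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\Pi'$ be a union of smaller closed discs around the points $c_e$, each in the interior of its $\Pi_e$. Choose $\delta_0$ so small that $L$ maps the part of $\Sigma(\delta_0)$ in the free sides into $\Pi'$. Solutions from $\Sigma_p(0)$ converge uniformly to $p$. So we may also assume that solutions from the part of $\Sigma(\delta_0)$ in the blocked sides enter a trap while in the interior of their box. Now (i) follows from \eqref{eq:pass}, because $\delta^{a_2/a_1}=o(\rho)$. Part (ii) holds because $\Cp$ is open.

We prove (iii). By $(*)$, the solution from any point of the compact set $\Pi'\setminus\Cp$ meets $\Sigma(\delta_0/2)$ at a positive time. By compactness, there are $\rho_0,T_0>0$ such that every $x\in\Pi'\setminus\Cp$ has a transition map $G_x$, defined on the disc of radius $\rho_0$ around $x$, with values in $\Sigma(\delta_0)$ and transit times at most $T_0$. Choose $\delta_1<\delta_0$ so that solutions from $\Sigma(\delta_1)$ stay in the interior of their box during $(0,T_0]$. The boxes are disjoint, so an arc of $G_x$ can meet $\Sigma(\delta_1)$ only at its endpoint. An arc of $L$ meets a wall only at its initial point.

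Let $\delta<\min\{\delta_1,\rho_0\}$, and let $e$ be active. Starting from $x_0:=c_e$, define
\[
y_i:=G_{x_{i-1}}(x_{i-1}),\qquad x_i:=L(y_i)\quad\text{as long as }|\xi(y_i)|>\delta/2 .
\]
These points are not captured, so each such $y_i$ lies in a free side and $x_i\in\Pi'\setminus\Cp$. By \eqref{eq:pass}, the durations of the steps are bounded below. By $(*)$, the solution from $c_e$ meets $\Sigma(\delta/2)$, and it can do so only at a point $y_i$. So the process stops at some $y_m$ with $|\xi(y_m)|\le\delta/2$.

We claim that the same finite sequence of transition maps can be applied to all of $D_e$. Suppose that an initial part of the composition is defined on $D_e$. It is a transition map on a convex set, so it is $C_1$-Lipschitz by \eqref{eq:trans}. Its image is thus within $C_1\rho=\delta/8$ of the corresponding point $x_i$ or $y_i$. In the first case, the image lies in the domain of $G_{x_i}$. In the second case, it lies in $\Sigma(\delta_0)$, and on it $\xi$ differs from $\xi(y_i)$ by at most $\delta/4$. For $i<m$, the image therefore lies in the same free side as $y_i$, with $|\xi|>\delta/4$, and $L$ applies. This proves the claim by induction. Let $H_e$ be the full composition. The same bounds give all assertions of (iii).

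For (iv), the map $T_{ee'}$ is continuous by \eqref{eq:pass}, and it maps into $D_{e'}$ by (i). It is constant on a closed subset of $D_e$. On the complement it is a transition map whose transit time tends uniformly to infinity as $\delta\to0$. There its derivative has norm at most $\kappa$ for small $\delta$, by \eqref{eq:trans}. Restricting to line segments shows that it is $\kappa$-Lipschitz.
\end{proof}

A solution that starts in $\Sigma(\delta)$ or in a disc $D_e$ thus follows an \emph{itinerary}, in which arcs of $L$ alternate with arcs of the maps $H_e$. Its successive points in the discs are related by the maps $T_{ee'}$. The itinerary ends only in an inactive disc, or at a point of $\Sigma(\delta)$ outside the free sides. In the latter case the solution converges and never meets a wall again. Each $e$ has at most two successors $e'$, so there are at most $|\E|2^m$ compositions of $m$ maps $T_{ee'}$.

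\section{Limit sets of a $2$-contracting DAE}\label{sec:PB}

\begin{Theorem}\label{thm:PB}
Suppose that $F$ is $C^1$, and that \eqref{eq:dae} is tractable on $\M$ and $2$-contracting on a trapping region $\Omega$ with first Betti number $b$.
\begin{enumerate}[(a)]
\item There are finitely many nontrivial limit sets. Each is a periodic sink or the closure of a finite union of separatrices.
\item The attractor satisfies $\dim_H\A\le1$.
\item If a family of pairwise disjoint nontrivial limit sets consists of $n_1$ cycles and $n_2$ other sets, then
\[
n_1+2n_2\le b .
\]
If $b=1$, there is at most one nontrivial limit set, and it is a cycle.
\end{enumerate}
\end{Theorem}

The equilibria may be degenerate and infinite in number. For $b=0$ we recover the convergence theorem of \cite{Sm,LM95} on trapping regions, without the closing lemma. The circle-valued maps in the proof of (c) go back to Schwartzman \cite{Sc}.

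\begin{proof}
\emph{Part (a).} Let $\Lambda=\omega(x)$ be nontrivial and not a periodic sink. Then $x\notin\Cp$, and the solution does not remain in any box. Let $\E_x:=\{e\in\E:c_e\in\Lambda\}$, and let $\Gamma\subseteq\Lambda$ be the closure of $\bigcup_{e\in\E_x}\gamma_e$. We show that $\Gamma=\Lambda$.

An equilibrium $p\in\Lambda$ belongs to $\Pp$. By $(*)$, the solution meets $\Sigma_p(\delta)$ at arbitrarily late times, for every $\delta$. By \eqref{eq:pass}, some side of $Q_p$ belongs to $\E_x$, so $p\in\Gamma$.

Now let $y\in\Lambda$ with $f(y)\ne0$. Then $y\notin\Cp$, so $\omega(y)$ contains some $p\in\Pp$. The complete orbit of $y$ is not contained in $Q_p$, since otherwise Prop.~\ref{prop:box} would give $\zeta=\xi=0$ on it. By $(*)$ and the invariance of $\Gamma$, we may assume that $y\in\Sigma(\delta_1/2)$. The solution from $x$ then meets $\Sigma(\delta_1)$, at arbitrarily late times, in points that tend to $y$.

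Take $\delta$ so small that $D_e\cap\Lambda=\emptyset$ for $e\notin\E_x$. From some time on, the solution follows an infinite itinerary that uses only sides in $\E_x$. By Prop.~\ref{prop:red}(iii), $y$ is within $\delta/8$ of $\Gamma$. Letting $\delta\to0$ gives $y\in\Gamma$.

There are at most $2^{|\E|}$ such sets $\Gamma$. The number of periodic orbits is finite by (c), whose proof does not use this finiteness.

\emph{Part (b).} Let $x\in\A$, and let $\alpha(x)$ be its backward limit set. Suppose first that $\alpha(x)$ meets $\Cp$. Then it contains a sink or meets a trap. In the first case $x$ lies on the sink, by stability, and there are only countably many sinks. In the second case the complete orbit of $x$ lies in the trap, and hence on the curve $\{\zeta=0\}$ of its box. Countably many traps cover the union of all traps. So all these points $x$ lie on countably many $C^1$ curves.

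Suppose next that $\alpha(x)$ misses $\Cp$. By $(*)$, it contains some $p\in\Pp$. If the orbit lies in $Q_p$ at all sufficiently negative times, then $x$ lies on one of the curves $\phi_j(Q_p\cap\{\zeta=0\})$, $j=0,1,\dots$. Let $\mathcal R$ be the set of all remaining points. It suffices to show that $\dim_H\mathcal R\le1$.

Fix $\kappa$ and $\delta$ as in Prop.~\ref{prop:red}. Let $K_m$ be the union of the images of all compositions of $m$ maps $T_{ee'}$. These sets decrease. By (D1), their intersection $K$ has dimension at most $\log2/\log(1/\kappa)$.

Let $x\in\mathcal R$. At arbitrarily negative times its orbit enters $Q_p$, comes arbitrarily close to $p$, and leaves $Q_p$. By Prop.~\ref{prop:box}(ii),(iii), it meets $\Sigma(\delta/4)$ at arbitrarily negative times. Before some time $t_*$ it avoids the inactive discs, because these are compact subsets of $\Cp$. We may also assume that before $t_*$ it meets $\Sigma(\delta)$ only in free sides, since any other visit is its last one. So no itinerary along this orbit ends before $t_*$.

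Fix a visit $y\in\Sigma(\delta/4)$ before $t_*$. By Prop.~\ref{prop:red}(iii), an itinerary started at any earlier visit has all subsequent visits, up to $y$, as endpoints of its arcs. Thus $L(y)\in K_m$ for every $m$. It follows that $\mathcal R$ lies in the image of $\R\times(K\cap\A)$ under the flow, so
\[
\dim_H\mathcal R\le1+\log2/\log(1/\kappa).
\]
Let $\kappa\to0$.

\emph{Part (c).} Let $\Lambda\subseteq\A$ be compact, and let $\theta:\Lambda\to\R/\Z$ be continuous. By (b) and (D2), $\theta$ extends to $\A$, and then to a neighborhood of $\A$. For large $T$, the map $\theta\circ\phi_T$ is defined on all of $\Omega$. On $\Lambda$ it is homotopic to $\theta$, through the maps $\theta\circ\phi_t$. So the restriction $H^1(\Omega)\to H^1(\Lambda)$ is onto. By (D3),
\begin{equation}\label{eq:rank}
H^1(\Lambda)\text{ is free abelian of rank at most }b .
\end{equation}

Now let $\Lambda=\omega(x)$ be nontrivial. By (a), it contains a point where $f\ne0$. Let $\Delta$ be a small open transverse disc through any such point. By (b) and (D1), $\Lambda\cap\Delta$ is totally disconnected. So the point lies in a compact, relatively open subset $Z$ of $\Lambda\cap\Delta$. We call any nonempty set of this kind a \emph{cross-set}.

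Choose an open set $O$ with compact closure in $\Delta$ such that $O\cap\Lambda=\overline O\cap\Lambda=Z$. For small $\tau>0$, define
\[
\theta_Z(\phi_t(y)):=t/\tau \bmod 1\qquad(y\in O,\ 0\le t\le\tau),
\]
and put $\theta_Z:=0$ elsewhere. This map is continuous outside the compact set $\phi_{[0,\tau]}(\partial O)$, which misses $\Lambda$. Let $[Z]\in H^1(\Lambda)$ be its class. The class is additive when $Z$ is partitioned into cross-sets.

We claim that $m[Z]+m'[Z']\ne0$ for all cross-sets $Z,Z'$ and all integers $m,m'\ge1$. Otherwise $m\theta_Z+m'\theta_{Z'}$ has a continuous real lift on $\Lambda$. By Tietze's theorem, it then has one on a compact neighborhood of $\Lambda$. The solution from $x$ eventually stays in this neighborhood. Along it the lift is non-decreasing, and it gains at least one after each of the infinitely many passages through $O$. This contradicts the boundedness of the lift.

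In particular, $H^1(\Lambda)\ne0$. Suppose that $H^1(\Lambda)\cong\Z$. We show that $\Lambda$ is a cycle. By the claim, all classes $[Z]$ are nonzero integers of one sign. A cross-set with at least $N$ points can be split into $N$ cross-sets, so its class has modulus at least $N$. Hence all cross-sets are finite.

If $\Lambda$ is not a periodic orbit, then it is the closure of finitely many separatrices. If one of these accumulated at a point where $f\ne0$, it would meet a finite cross-set infinitely often and so be periodic, which is impossible. By (a), each of them therefore converges to an equilibrium. So $\Lambda$ is a finite connected graph with first Betti number one. No edge is a bridge, since a point on a bridge is a cross-set of class zero. Hence $\Lambda$ is a simple closed curve. Its edges are coherently oriented, because their classes have the same sign.

Thus cycles have rank one, and all other nontrivial limit sets have rank at least two. Applying \eqref{eq:rank} to a disjoint union gives $n_1+2n_2\le b$. Finally, the union of two distinct cycles is a graph with first Betti number at least two, which \eqref{eq:rank} excludes when $b=1$.
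\end{proof}

The next example shows that the factor $2$ in (c) cannot be increased, and that the Poincar\'e--Bendixson conclusion stops at $b=1$.

\begin{Example}\label{ex:cherry}
A Cherry flow is a smooth flow on the torus with one source, one saddle, and no other equilibria, periodic orbits or homoclinic orbits. Take one with negative divergence at the saddle. Its only ergodic invariant probability measures are the two Dirac measures \cite{SV}. Removing a small disc around the source leaves a trapping region with $b=2$. There the time averages of the divergence converge uniformly to its value at the saddle, so the flow is $2$-contracting. The separatrices of the saddle have nontrivial limit sets, and there are no cycles. If the torus is a regular level set $\{V=0\}\subset\R^3$, this flow is induced by the DAE $\dot x=f(x)+\lambda\nabla V(x)$, $0=V(x)$, in the unknowns $(x,\lambda)$.
\end{Example}

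\section{Typical $2$-contracting DAEs}\label{sec:MS}

We now show that behavior such as that in Example~\ref{ex:cherry} is exceptional. Fix $\Omega$. Let $\K^r$ be the set of $C^r$ vector fields that have $\Omega$ as a trapping region and are $2$-contracting on it. This set is $C^1$-open, with locally uniform constants in \eqref{eq:contr}. Indeed, if the time-$T$ map multiplies areas by less than $1/2$, then so do the time-$T$ maps of all nearby fields.

\begin{Proposition}\label{prop:MS}
A field in $\K^1$ is Morse--Smale if and only if its equilibria are hyperbolic and each separatrix converges to a sink. In particular, being Morse--Smale is an open property in $\K^1$.
\end{Proposition}

\begin{proof}
In a Morse--Smale system, a separatrix cannot converge to a saddle. The manifolds involved would have dimensions $1$ and $d-1$ and share the flow direction, so they would not be transverse. Together with Prop.~\ref{prop:per}, this gives necessity.

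Conversely, assume the condition. A limit set that meets the basin of a sink equals that sink. So by Thm.~\ref{thm:PB}, each solution converges to one of finitely many saddles and sinks. A point in the basin of a sink, but not on it, is wandering. Every other non-constant orbit passes through a point $y\in\Sigma_p(0)$. Solutions from points near $y$ either remain in $Q_p$ or leave it through the discs $D_e\subset\Cp$. The forward orbits of these discs have compact closure in $\Cp$, while $y\notin\Cp$. So $y$ is wandering. Transversality holds since basins of sinks are open. The condition is open because hyperbolic equilibria, local unstable manifolds, and compact subsets of basins of sinks persist.
\end{proof}

\begin{Theorem}\label{thm:MS}
Let $\Omega\subseteq\M$ be a compact $d$-dimensional smooth submanifold with boundary, where $d\ge2$.
\begin{enumerate}[(a)]
\item Let $f\in\K^1$ have only hyperbolic equilibria. There are a smooth field $g$, supported in any prescribed neighborhood of the saddles, and $\mu_0>0$ with the following property. For all $(\tilde f,\tilde g)$ in a $C^1$-neighborhood of $(f,g)$, the set
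\[
\{\mu\in[-\mu_0,\mu_0]:\ \tilde f+\mu\tilde g\text{ is not Morse--Smale}\}
\]
is compact and has Hausdorff dimension zero.
\item For every $r\in\{1,2,\dots,\infty\}$, the Morse--Smale fields are open and dense in $\K^r$ in the $C^r$ topology.
\item Let $g_1,g_2,\dots$ span a dense subspace of the $C^1$ fields on $\Omega$, with $\sum_i\|g_i\|_{C^1}<\infty$. Let $\mu_1,\mu_2,\dots$ be independent and uniform on $[-1,1]$. For every $C^1$ field $f$, the probability that $f+\sum_i\mu_ig_i$ lies in $\K^1$ but is not Morse--Smale is zero.
\end{enumerate}
For a Morse--Smale field in $\K^1$, every solution in $\Omega$ converges to an equilibrium or to one of at most $b$ periodic sinks.
\end{Theorem}

Part (c) gives prevalence in the sense of \cite{HSY}. The field $g$ in (a) is a bump of width $\varepsilon$ that pushes each saddle along its unstable direction. We show that it moves the stable manifolds at a rate at least of order $\varepsilon^{a_1/a_2}$, whereas it moves every transition map at a rate $O(\varepsilon)$. Area contraction gives $a_1<a_2$, so the first effect dominates.

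\begin{proof}
The last assertion follows from Thm.~\ref{thm:PB}(c). Openness in (b) and compactness in (a) follow from Prop.~\ref{prop:MS}. If $f$ in (a) has no saddles, it is Morse--Smale and we take $g=0$. Otherwise we proceed in four steps.

\emph{Step 1: fixing the constants.} Fix disjoint boxes at the saddles of $f$, and the discs $\Pi_e$. Local stable and unstable manifolds depend $C^1$-continuously on the field. So, if the boxes are small, there is a neighborhood $\mathcal U\subset\K^1$ of $f$ on which the following holds. Each field has one saddle in each box, and its other equilibria are sinks. Properties (Q1)--(Q3) hold with its own functions $h,w$ and with the same numbers $a,a_1,a_2,R$. Its exit points $c_e$ lie in the interior of $\Pi_e$. Finally, \eqref{eq:trans} holds with a common constant $C_1$.

For hyperbolic equilibria, Section~\ref{sec:red} used only (Q1)--(Q3). It therefore applies to every field in $\mathcal U$ with these fixed boxes.

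\emph{Step 2: moving the stable manifolds.} In each box, let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $\{|u|,|z|\le\varepsilon\}$ and vanishes outside $\{|u|,|z|\le2\varepsilon\}$. Let $g:=\chi\,\partial/\partial u$ in the boxes, and $g:=0$ elsewhere. Since $f$ vanishes at the saddles, $\max|f\wedge g|=O(\varepsilon)$. Put
\[
\nu:=\min_{p\in\Pp}\frac1{2a_1}\Big(\frac{\varepsilon}{4R}\Big)^{a_1/a_2}.
\]
Since $a_1<a_2$, we can fix $\varepsilon$ so small that $16C_1^2\max|f\wedge g|<\nu$.

Write $f_\mu:=\tilde f+\mu\tilde g$ and $\beta:=\max|\tilde f\wedge\tilde g|$. Take $(\tilde f,\tilde g)$ close to $(f,g)$, and $\mu_0$ small. Then for $|\mu|\le\mu_0$ we have $f_\mu\in\mathcal U$, the saddles of $f_\mu$ are within $\varepsilon/2$ of the centers of the boxes, and
\begin{equation}\label{eq:dom}
16C_1^2\beta\le\nu .
\end{equation}

Let $h_\mu$ and $\xi_\mu$ be the functions associated with $f_\mu$. Fix $\mu<\mu'$ and a point $z$ with $|z|=R$. The solution of $f_{\mu'}$ from $(h_{\mu'}(z),z)$ stays in the box. Along it, by (Q3),
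\[
\tfrac d{dt}\xi_\mu=\sigma\xi_\mu+(\mu'-\mu)D\xi_\mu\,\tilde g,\qquad a/2\le\sigma\le a_1 .
\]
Since $\xi_\mu$ remains bounded,
\[
\frac{h_\mu(z)-h_{\mu'}(z)}{\mu'-\mu}=\int_0^\infty e^{-\int_0^t\sigma}\,D\xi_\mu\,\tilde g\;dt .
\]
Note that $D\xi_\mu\,g=\chi\ge0$. By (Q1) and (Q2), both coordinates of the solution are within $2Re^{-a_2t}$ of those of the saddle. So $\chi=1$ for $t\ge a_2^{-1}\log(4R/\varepsilon)$. With $g$ in place of $\tilde g$ in the integrand, the integral is thus at least $2\nu$. This replacement changes the integral by $O(\|\tilde g-g\|_{C^0})$. After shrinking the neighborhood of $g$, we obtain
\begin{equation}\label{eq:move}
\nu\le\frac{h_\mu(z)-h_{\mu'}(z)}{\mu'-\mu}\le\nu'
\end{equation}
for some constant $\nu'$.

\emph{Step 3: the graph with a parameter.} Fix $\mu^*\in[-\mu_0,\mu_0]$ and $\kappa\in(0,1/2]$. Apply Prop.~\ref{prop:red} to $f_{\mu^*}$ with a small $\delta$, and keep the discs $D_e$ and the set of active sides fixed. Let $J$ be a small interval that is a neighborhood of $\mu^*$ in $[-\mu_0,\mu_0]$. For $\mu\in J$, the inactive discs remain in basins of sinks, and each $c_e(\mu)$ is within $\rho/2$ of the center of $D_e$. By the implicit function theorem, each $H_e$ extends to a $C^1$ family $H_e(x,\mu)$ on $D_e\times J$, and
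\[
\ell_e(x,\mu):=\xi_\mu(H_e(x,\mu))
\]
satisfies $|\ell_e|\le\delta$. The bounds \eqref{eq:trans} and \eqref{eq:pass} are uniform in $\mu$. So the maps $T_{ee'}(x,\mu)$ are jointly continuous, take values in $D_{e'}$, and are $\kappa$-Lipschitz in $x$.

We next bound their dependence on $\mu$. Fix $z_0$ with $|z_0|=R$. The function $c_{e'}(\mu)$ is the limit of $L_\mu(h_\mu(z_0)+s,z_0)$ as $s\to0$ with the sign of $e'$. By \eqref{eq:trans}, \eqref{eq:pass} and \eqref{eq:move}, the latter functions of $\mu$ have Lipschitz constant $C_1\beta+o(1)$. Thus $c_{e'}$ is $C_1\beta$-Lipschitz. For fixed $x$, the continuous function $T_{ee'}(x,\cdot)$ equals $c_{e'}$ on a closed set, and elsewhere its derivative is bounded by $C_1\beta$. So it is $C_1\beta$-Lipschitz too.

For a path $\pi=(e_0,\dots,e_m)$ of successive active sides, define
\[
\ell_\pi(\cdot,\mu):=\ell_{e_m}\circ T_{e_{m-1}e_m}\circ\dots\circ T_{e_0e_1},
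\]
with all maps taken at the parameter $\mu$. The composition of the maps $T$ is $\kappa^m$-Lipschitz in $x$. Summing a geometric series shows that it is $2C_1\beta$-Lipschitz in $\mu$. By \eqref{eq:trans} and \eqref{eq:move}, the function $\ell_e$ is $2C_1$-Lipschitz in $x$, and its difference quotients in $\mu$ are at least $\nu-2C_1\beta$.

It follows that $\ell_\pi$ is $2C_1\kappa^m$-Lipschitz in $x$. Moreover, by \eqref{eq:dom}, both
\begin{equation}\label{eq:mono}
\mu\mapsto\ell_\pi(x,\mu)\quad\text{and}\quad\mu\mapsto\ell_\pi(c_{e_0}(\mu),\mu)
\end{equation}
have difference quotients at least $\nu-8C_1^2\beta\ge\nu/2$. This bound does not depend on the path.

\emph{Step 4: covering the exceptional parameters.} Suppose that $\mu\in J$ and $f_\mu$ is not Morse--Smale. By Prop.~\ref{prop:MS}, some point $x_0=c_{e_0}(\mu)$ is not captured. Its itinerary passes through points $x_j\in D_{e_j}$, and all the $e_j$ are active.

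If the itinerary ends, then $\ell_\pi(c_{e_0}(\mu),\mu)=0$ for some path $\pi$. By \eqref{eq:mono}, this happens for only countably many $\mu$.

If it is infinite, then $\liminf_j|\ell_{e_j}(x_j,\mu)|=0$. Otherwise, by (Q3), the solution would consist of arcs of bounded duration that start in the discs. It would stay in a compact set without equilibria, and be captured by Prop.~\ref{prop:per}. So for every $m$ there is $j\ge m$ with $|\ell_{e_j}(x_j,\mu)|\le\kappa^m$. Let $\pi:=(e_{j-m},\dots,e_j)$, and let $o_\pi$ be the center of its first disc. Then
\[
|\ell_\pi(o_\pi,\mu)|\le(1+2C_1\rho)\kappa^m .
\]
By \eqref{eq:mono}, for each path this confines $\mu$ to an interval of length $O(\kappa^m)$. There are at most $|\E|2^m$ paths. By (D1), the exceptional parameters in $J$ have dimension at most $\log2/\log(1/\kappa)$. For each $\kappa$, finitely many such intervals $J$ cover $[-\mu_0,\mu_0]$. Letting $\kappa\to0$ proves (a).

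\emph{Parts (b) and (c).} Let $g_1,\dots,g_m$ be $C^1$ fields that span every tangent space of $\Omega$, and let $f$ be $C^1$. By the parametric form of Sard's theorem, the interior zeros of $f+\sum_{i\le m}\mu_ig_i$ are nondegenerate for almost every $(\mu_1,\dots,\mu_m)$. Class $C^1$ suffices here, since there are as many equations as unknowns \cite[Ch.~3]{Hi}. For a field in $\K^1$, a nondegenerate equilibrium is hyperbolic, because an eigenvalue with non-negative real part must be real. Taking smooth $g_i$ and then applying (a) proves (b).

In (c), the first $m$ fields span every tangent space once $m$ is large, by density and compactness. Conditioning on the remaining coefficients shows that the event of lying in $\K^1$ with a non-hyperbolic equilibrium has probability zero.

By (a), every field in $\K^1$ with hyperbolic equilibria has an open neighborhood $\mathcal V$, and a nonzero direction $\tilde g$ in the span of finitely many $g_i$, with the following property: each line parallel to $\tilde g$ meets the non-Morse--Smale fields of $\mathcal V$ in a null set. Condition on the other coefficients and apply Fubini's theorem. The non-Morse--Smale fields of $\mathcal V$ then have probability zero. The space of $C^1$ fields is separable, so countably many such neighborhoods suffice.
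\end{proof}

\begin{Remark}
Neither theorem extends to $k=3$ or to discrete time. Volume contracting flows in $\R^3$ and area contracting maps of the plane can have horseshoes, and these persist under perturbation.
\end{Remark}

\section{An application: pole slipping in a synchronous generator}\label{sec:app}

Consider a normalized one-axis generator connected to an infinite bus:
\begin{align*}
\dot v_d&=sv_q+\lambda v_d,\qquad \dot v_q=-sv_d+\lambda v_q, & 0&=v_d^2+v_q^2-1,\\
\dot s&=P_m-c_0s-Ei_q, & 0&=i_q-v_d,\\
\dot E&=E_f-(c_1-c_2)E-c_2i_d, & 0&=i_d-E+v_q .
\end{align*}
Here $(v_d,v_q)$ and $(i_d,i_q)$ are the bus voltage and the stator current in the rotor frame, $s$ is the slip, $E$ is the internal voltage, and $\lambda$ is a multiplier. The mechanical power $P_m$ and the field voltage $E_f$ are constant, $c_0>0$, and $c_1>c_2>0$. Assume that
\begin{equation}\label{eq:gen}
c_0\Big(c_1(c_0+c_1)-\frac{|E_f|+c_2}{c_1}\Big)>c_2 .
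\end{equation}

Differentiating the first constraint gives $\lambda=0$. So $\M$ is a cylinder $S^1\times\R^2$ with coordinates $(\theta,s,E)$, where $(v_d,v_q)=(\sin\theta,\cos\theta)$. Take $\bar E$ slightly larger than $(|E_f|+c_2)/c_1$, and take $\bar s>(|P_m|+\bar E)/c_0$. The set $\{|E|\le\bar E,\ |s|\le\bar s\}$, with slightly rounded corners, is a trapping region with $b=1$. Every solution enters it.

In these coordinates the $2$-additive compound system has the matrix on the left below. It has the same diagonal as the matrix $N$ on the right, and its off-diagonal entries are bounded in modulus by those of $N$:
\[
\begin{bmatrix}-c_0&-\sin\theta&0\\0&-c_1&1\\c_2\sin\theta&-E\cos\theta&-c_0-c_1\end{bmatrix},\qquad
N:=\begin{bmatrix}-c_0&1&0\\0&-c_1&1\\c_2&\bar E&-c_0-c_1\end{bmatrix}.
\]
By \eqref{eq:gen}, the leading principal minors of $-N$ are positive. So the Metzler matrix $N$ is Hurwitz, and by comparison the DAE is $2$-contracting.

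Thm.~\ref{thm:PB} now describes the limit sets for every value of $P_m$, including bifurcation values. Each solution converges to an equilibrium or has a cycle as its limit set, and at most one cycle arises in this way. For $|P_m|>\bar E$ there are no equilibria, so all solutions converge to a single pole-slipping periodic orbit.

\section{Conclusion}

The additive compound of a pencil gives a test for $k$-contraction of a DAE. When a DAE is $2$-contracting on a trapping region, the first Betti number of that region limits its possible oscillations. Every such system has finitely many nontrivial limit sets and an attractor of Hausdorff dimension at most one. The typical one is Morse--Smale, in every dimension and every smoothness class.

Two questions remain open. Thm.~\ref{thm:MS} uses state-dependent inputs, and it would be useful to know when constant inputs suffice. We also excluded impasse points, where solutions of a DAE may jump. The compound pencil is still defined there, which may allow a similar analysis of relaxation oscillations.

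\section*{Appendix: Non-hyperbolic equilibria}

We complete the proof of Prop.~\ref{prop:box} for $a=0$.

Suppose that a solution stays in $Q$ for all $t\ge0$. By (Q2) and (Q4), $\zeta\to0$ and $\dot u=\psi(u)+O(e^{-a_2t})$. Assume that $u_-:=\liminf u<u_+:=\limsup u$. Each level in $(u_-,u_+)$ is crossed in both directions at arbitrarily late times, so $\psi=0$ on this interval. While $u$ is in the interval, $|\dot u|$ is then bounded by an integrable function. So $u$ can cross its middle half only finitely often, a contradiction. Thus the solution converges, and its limit is an equilibrium. This proves (i).

For (ii), consider the side $\{\xi>0\}$; the other side is symmetric.

\emph{Case 1: $\psi>0$ on $(0,R]$.} Suppose that a solution stays in this side forever. By (Q2) and (Q3), $|\zeta|/\xi\to0$. By (Q1), $\xi\le u+|u|/16+|\zeta|/4$. So eventually $u>|\zeta|$. From then on,
\[
\tfrac d{dt}(u-|\zeta|)\ge\psi(u)+a_1|\zeta|>0 .
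\]
The solution therefore converges to an equilibrium with $u\in(0,R]$, which is impossible. So the side is free.

\emph{Case 2: $\psi(u_1)\le0$ for some $u_1\in(0,R]$.} Put $W:=u_1-u-|\zeta|$. Where $W>0$, we have $\psi(u)\le a_1(u_1-u)$, and so
\[
\dot W\ge-a_1(u_1-u)-(a_2-a_1)|\zeta|+a_2|\zeta|=-a_1W .
\]
Hence the conditions $\xi>0$ and $W>0$ persist while the solution is in $Q$. They imply $-R/4<u<R$, so by (Q1) a solution that starts in the interior of $Q$ cannot reach $\partial Q$. The interior points of $Q$ with $\xi>0$ and $W>0$ thus form a trap. It contains all points of the side near $p$. \qed

\end{document}
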